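\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\X}{\mathsf{X}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\uarg}{\,\cdot\,}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Mixing of bridge backward sampling]{Mixing of conditional particle filters with bridge backward sampling}
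\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The conditional particle filter with bridge backward sampling (CPF-BBS) is a Markov chain Monte Carlo method for smoothing problems with weak potentials and slow dynamics, such as fine discretisations of path integral models. It is known to leave the smoothing distribution invariant, but its efficiency has been studied only empirically. We prove that it contracts relative entropy and variance at rates which do not depend on the time horizon. The result holds for any number $N\ge 2$ of particles, under a mixing condition on whole blocks instead of single time steps. The conditional resampling is general, and enters through one coefficient, which we bound for killing and systematic resampling. For path integral models with mixing dynamics and a bounded potential, both resamplings give a worst-case mixing time of the optimal order $\log\tau$ in the horizon $\tau$, uniformly over all fine discretisations. With multinomial resampling and fixed $N$, the $L^2$ gap is instead exponentially small in the inverse step size.
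\end{abstract}

\maketitle

\section{Introduction}

The conditional particle filter (CPF) of \cite{adh} is a Markov transition on trajectories which preserves the smoothing distribution of a hidden Markov model. With ancestor tracing, it typically needs a number of particles proportional to the length $T$ of the data record \citep{alv,ldm}. Backward sampling \citep{whiteley} and ancestor sampling \citep{ljs} remove this requirement. With a large enough but fixed number of particles, the mixing time was shown to be $O(T)$ by \cite{lsv}, and then $O(\log T)$ by \cite{klsv}.

These guarantees are for multinomial resampling, and they assume that a single transition of the model is strongly mixing. They give no uniform control when a continuous-time model is discretised more and more finely. For that regime, \cite{ksv} introduced the CPF with bridge backward sampling (CPF-BBS), together with conditional versions of killing resampling and of systematic resampling with mean partition. Their main theorem states that the CPF-BBS leaves the target invariant. Their experiments suggest that it is also stable under refinement with very few particles. To our knowledge, no rate of convergence has been proved for it.

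We strengthen their invariance theorem to a quantitative convergence theorem. Our contributions are the following.
\begin{itemize}
\item We attach a `pair coefficient' to any valid conditional resampling, and bound it for killing, systematic and multinomial resampling (Section \ref{sec:pair}).
\item Our main result (Theorem \ref{thm:main}) shows that the CPF-BBS contracts relative entropy and variance for every $N\ge2$, and mixes from any starting path in a time logarithmic in the number of blocks. Given the pair coefficients and a blockwise mixing constant, the number of time steps plays no role.
\item We show that the logarithmic order is attained by every non-atomic model satisfying our assumptions, and that multinomial resampling fails on long blocks (Proposition \ref{prop:lower}).
\item For path integral models, we obtain bounds which are uniform in the discretisation (Section \ref{sec:path}).
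\end{itemize}

Two earlier results are closest to ours. \cite{klsv} treat blocks of length one with multinomial resampling. For $N$ above a model-dependent threshold, they bound the total variation distance after $n$ iterations by $T(CN^{-1/2}\log^2N)^n$. \cite{adm} study a continuous-time CPF with killing and ancestor tracing, under essentially the conditions of Corollary \ref{cor:path}. They obtain the bound $(C(\tau\vee1)/N)^n$, which is informative once $N$ is of the order of the horizon $\tau$. Horizon-free rates are also known for the blocked particle Gibbs sampler, with sufficiently many particles and multinomial resampling \citep{slm}. More recently, \cite{fjlm} proved invariance of CPFs for a wider class of resamplings, without rates, and \cite{corenflos} compared several backward selection rules.

The CPF-BBS has dependent resampling indices and a second particle filter inside each block, and it is not known to be reversible. Our proof uses neither a coupling nor reversibility. We read the output and the particle system jointly as a Markov chain running forwards in time, which rearranges the identities behind the validity proof of \cite{ksv}, in the spirit of ancestor sampling. We then split the entropy lost in one iteration over windows of two blocks, in a manner related to the martingale method of \cite{luyau}. This controls the moderate values of the conditional densities of the blocks. A separate smoothing estimate controls their large values, including singular parts.

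\section{Preliminaries and notation}

The target is the Feynman--Kac distribution
\[
\pi(x_{1:T})\propto M_1(x_1)G_1(x_1)\prod_{k=2}^T M_k(x_k\mid x_{k-1})G_k(x_{k-1},x_k)
\]
on $\X^T$. Here $\X$ is a standard Borel space with a $\sigma$-finite measure $\ud x$, the $M_k$ are probability densities and the $G_k$ are potentials. For the Markov chain defined by $M_{1:T}$, let $M_{u\mid\ell}$ be the density of $x_u$ given $x_\ell$, and let $\bar M_k(\uarg\mid x_{k-1},x_u)$ be that of $x_k$ given $x_{k-1}$ and $x_u$. We assume that $M_1$ and all $M_{u\mid\ell}$ are positive and finite.

We write $[N]=\{1,\dots,N\}$ with $N\ge2$. For weights $g^{(1:N)}$, the normalised weights are $w^{(i)}=g^{(i)}/\sum_n g^{(n)}$. The following is Definition 1 of \cite{ksv}.

\begin{definition}\label{def:valid}
A conditional resampling $r^{(p,n)}(\uarg\mid g^{(1:N)})$ is \emph{valid} if there is a law $r(\uarg\mid g^{(1:N)})$ of $A^{(1:N)}\in[N]^N$ such that, for all $p,n\in[N]$, the event $A^{(n)}=p$ has probability $w^{(p)}$ and $r^{(p,n)}$ is the law $r$ conditioned on this event.
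\end{definition}

For a $\pi$-invariant Markov kernel $P$, we consider
\begin{align*}
\rho&=\sup\{\|Pf\|_{L^2(\pi)}:\ \pi(f)=0,\ \pi(f^2)\le1\},\\
\tmix(\varepsilon)&=\min\{n:\ \textstyle\sup_x\|P^n(x,\uarg)-\pi\|_{\mathrm{TV}}\le\varepsilon\}.
\end{align*}
The integrated autocorrelation time of every $f\in L^2(\pi)$ is at most $(1+\rho)/(1-\rho)$. Relative entropy is denoted by $\KL{\uarg}{\uarg}$.

\section{Bridge backward sampling}\label{sec:alg}

Fix a blocking sequence $1=T_1<\dots<T_L=T$ with $L\ge2$. Block $j$ has boundaries $(\ell,u)=(T_{j-1},T_j)$. From now on, $P$ is the following transition from $x^*_{1:T}$ to $\tilde X_{1:T}$ \citep[Algorithms 7 and 8]{ksv}. We write $G_k^{(i)}$ for the potential of particle $i$ at time $k$, evaluated together with its parent.

\begin{enumerate}[1.]
\item Draw reference indices $B_{1:T}$ uniformly from $[N]^T$.
\item (Forward pass.) Set $X_k^{(B_k)}=x_k^*$ for all $k$, and draw the other $X_1^{(i)}$ from $M_1$. For $k=1,\dots,T-1$, draw $A_k^{(1:N)}\sim r^{(B_k,B_{k+1})}(\uarg\mid G_k^{(1:N)})$, and then $X_{k+1}^{(i)}\sim M_{k+1}(\uarg\mid X_k^{(A_k^{(i)})})$ for $i\ne B_{k+1}$.
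\item Draw $I_L\in[N]$ with probabilities proportional to $G_T^{(1:N)}$.
\item (Bridges.) For $j=L,\dots,2$, with $z=X_u^{(I_j)}$:
\begin{enumerate}[(a)]
\item Trace the ancestors of particle $I_j$ from time $u$ to time $\ell$. Denote their indices by $b_{\ell:u}$.
\item Run a second CPF from time $\ell$ to time $u-1$, starting from the forward particles at time $\ell$, with the traced path as the reference at indices $b_{\ell:u-1}$. Use the transitions $\bar M_k(\uarg\mid\uarg,z)$ and the weights $G_kW$, where $W=M_{u\mid\ell}(z\mid X_\ell^{(i)})^{1/(u-\ell)}$ for a descendant of particle $i$.
\item Select a particle at time $u-1$ with probability proportional to $G_{u-1}G_u(\uarg,z)W$. Its ancestral path followed by $z$ is $\tilde X_{\ell:u}$, and the index of its ancestor at time $\ell$ is $I_{j-1}$.
\end{enumerate}
\end{enumerate}
Theorem 8 of \cite{ksv} states that, for a valid conditional resampling, steps 2--4 preserve the product of $\pi$ and the uniform law of the indices. In particular, $\pi P=\pi$.

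\begin{remark}\label{rem:labels}
\cite{ksv} pass the output indices on to the next iteration, whereas step 1 redraws them. For killing and multinomial resampling, the indices do not affect the law of the output path (Appendix \ref{app:pair}), so the two chains on paths coincide. One cannot expect the indices themselves to mix. With killing resampling, constant potentials and independent states, the differences $B_{k+1}-B_k$ modulo $N$ for $\ell\le k\le u-2$ would never change.
\end{remark}

\section{The pair coefficient of a conditional resampling}\label{sec:pair}

Let $O^{(i)}=\#\{n:A^{(n)}=i\}$ be the number of offspring of particle $i$. Its unconditional mean is $Nw^{(i)}$. We measure how much of this mean can be lost by conditioning on another particle.

\begin{definition}\label{def:s}
For $\delta\ge0$, the \emph{pair coefficient} of a valid conditional resampling is
\[
s(\delta)=\inf\frac{\E_{r^{(p,n)}(\uarg\mid g^{(1:N)})}[O^{(i)}]}{Nw^{(i)}},
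\]
where the infimum is over $n$, $i\neq p$ and positive weights with $\max g/\min g\le e^\delta$.
\end{definition}

The function $s$ is non-increasing, and equal weights show that $s\le1$. Related second moments of offspring counts govern the genealogies of particle filters \citep{bjjk}.

An unbiased resampling becomes valid when a uniform cyclic shift is applied to its output \citep{cs}. Algorithms 5 and 6 of \cite{ksv} are the conditional versions, obtained in this way, of two schemes studied by \cite{cssv}. In \emph{killing} resampling, each position $i$ independently keeps the ancestor $i$ with probability $g^{(i)}/\max g$, and otherwise draws an ancestor from $w^{(1:N)}$. About \emph{systematic} resampling we only need to know that $O^{(i)}\in\{\lfloor Nw^{(i)}\rfloor,\lceil Nw^{(i)}\rceil\}$, which holds with or without the mean partition. The next lemma is proved in Appendix \ref{app:pair}.

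\begin{lemma}\label{lem:s}
The pair coefficient satisfies
\begin{enumerate}[(i)]
\item $s(\delta)\ge e^{-2\delta/N}$ for killing resampling,
\item $s(\delta)\ge e^{-3\delta}$ for systematic resampling, if $\delta\le1/2$, and
\item $s(\delta)=1-1/N$ for multinomial resampling.
\end{enumerate}
\end{lemma}

\section{Convergence of bridge backward sampling}\label{sec:main}

Our condition on the model concerns whole blocks, so single transitions may be arbitrarily close to deterministic. Let $\theta_k=\log(\sup G_k/\inf G_k)$.

\begin{assumption}\label{a:mix}
There is $\kappa\in[1,\infty)$ such that for every block $(\ell,u)$:
\begin{enumerate}
\item[(G)] $\sum_{k=\ell}^u\theta_k\le\log\kappa$,
\item[(M)] $M_{u\mid\ell}(z\mid x)\le\kappa M_{u\mid\ell}(z\mid x')$ for all $x,x',z\in\X$.
\end{enumerate}
\end{assumption}

The resampling enters our bounds only through
\begin{equation}\label{eq:alpha}
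\alpha=\Big(1-\frac1N\Big)\min_{(\ell,u)}\prod_{k=\ell}^{u-1}s(\delta_k),
\qquad \delta_k=\theta_k+\frac{\log\kappa}{u-\ell},
\end{equation}
where the minimum is over the blocks. The following is our main result. Its proof occupies Appendices \ref{app:block}--\ref{app:l2}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{a:mix} hold, let $N\ge2$, and let the conditional resampling be valid, with $\alpha>0$. There are constants $c\in(0,1)$ and $C<\infty$, depending only on $\kappa$, such that the following hold with $\gamma_*=c\alpha^6/\log(N/\alpha)$.
\begin{enumerate}[(i)]
\item For every probability measure $\nu$ on $\X^T$,
\[
\KL{\nu P}{\pi}\le(1-\gamma_*)\,\KL{\nu}{\pi}.
\]
\item For every $\varepsilon\in(0,1)$,
\[
\tmix(\varepsilon)\le\frac{C}{\gamma_*}\log\frac{L}{\gamma_*\varepsilon}.
\]
\item $\rho^2\le\min\{1-c\alpha^3,\ C(1-\alpha)\}$.
\end{enumerate}
\end{theorem}

The $\delta_k$ of a block sum to at most $2\log\kappa$, so Lemma \ref{lem:s} gives
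\begin{equation}\label{eq:alphas}
\begin{aligned}
\alpha&\ge(1-1/N)\kappa^{-4/N}&&\text{for killing resampling},\\
\alpha&\ge\kappa^{-6}/2&&\text{for systematic resampling, if all }\delta_k\le1/2.
\end{aligned}
\end{equation}
Neither bound involves the number of time steps in a block. With killing resampling we also get $\rho^2\le C/N$.

The next result, proved in Appendix \ref{app:lower}, shows that the order $\log L$ is exact, and that validity of the resampling alone does not give a uniform rate.

\begin{proposition}\label{prop:lower}
Let Assumption \ref{a:mix} hold, and suppose that $\ud x$ has no atoms. There are $c\in(0,1)$ and $C<\infty$, depending only on $\kappa$, such that:
\begin{enumerate}[(i)]
\item for any valid conditional resampling with $\alpha>0$,
$\tmix(1/4)\ge\log L/\log(N/(c\alpha))$;
\item for multinomial resampling and any block $(\ell,u)$,
$1-\rho\le CN(1-1/N)^{u-\ell}$.
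\end{enumerate}
\end{proposition}

\section{Diffusions with path integral weights}\label{sec:path}

Consider a Markov process with transition densities $m_t(z\mid x)$, weighted by $\exp(-\int_0^\tau\mathcal V(x_t)\ud t)$, where $v=\sup\mathcal V-\inf\mathcal V<\infty$. A grid $0=t_1<\dots<t_T=\tau$ with largest step $\Delta$ gives
\[
M_k=m_{t_k-t_{k-1}},\qquad G_k=\exp\big(-(t_{k+1}-t_k)\mathcal V(x_k)\big)\quad(k<T),\qquad G_T=1.
\]
Fix a block time $t_*>0$, and let every block have duration in $[t_*,2t_*]$. Then (G) holds with $\kappa=e^{4vt_*}$, and $\tau/(2t_*)\le L-1\le\tau/t_*$. Condition (M) follows from
\begin{equation}\label{eq:ct}
m_t(z\mid x)\le\kappa_0\,m_t(z\mid x')\qquad\text{for all }x,x',z\text{ and }t\in[t_*,2t_*].
\end{equation}
This holds, for example, for Brownian motion on a torus or reflected in an interval, and for irreducible chains on a finite set.

\begin{corollary}\label{cor:path}
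Assume \eqref{eq:ct}, and let $\kappa=\max\{\kappa_0,e^{4vt_*}\}$. Use killing resampling, or use systematic resampling with $\Delta(v+t_*^{-1}\log\kappa)\le1/2$. Then, for every $N\ge2$,
\[
\rho\le1-c\qquad\text{and}\qquad
\tmix(\varepsilon)\le C\log N\,\log\frac{(1+\tau/t_*)\log N}{\varepsilon},
\]
where $c>0$ and $C$ depend only on $\kappa$. If multinomial resampling is used instead, and $\ud x$ has no atoms, then $1-\rho\le CNe^{-t_*/(N\Delta)}$.
\end{corollary}

\begin{proof}
Every block has $u-\ell\ge t_*/\Delta$, so $\delta_k\le\Delta(v+t_*^{-1}\log\kappa)$. Apply Theorem \ref{thm:main}, \eqref{eq:alphas} and Proposition \ref{prop:lower}(ii).
\end{proof}

Linear stochastic differential equations on $\mathbb R^d$ do not satisfy \eqref{eq:ct}. For them we can still prove stability under refinement when the horizon is fixed. This follows from the next result, which is proved in Appendix \ref{app:l2} and needs no mixing of the dynamics.

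\begin{proposition}\label{prop:nomix}
Assume only {\upshape(G)}, and use killing resampling with $N\ge2$. Then $\rho\le1-c_L$, where $c_L>0$ depends only on $\kappa$ and $L$.
\end{proposition}

\section{Discussion}

For the models of Corollary \ref{cor:path}, two particles suffice to obtain an approximate draw from $\pi$ in $O(\log\tau)$ iterations, however fine the grid is. The integrated autocorrelation times of all square-integrable path functionals are bounded uniformly in the horizon and the grid.

The quantity $\alpha$ has the same product form as the heuristic $\mathrm{PLU}_{\mathrm G}$ which \cite{ksv} use to tune the blocking, although its factors are worst-case bounds instead of estimates. Condition (M) plays the role of their $\mathrm{PLU}_{\mathrm M}$. Our bounds reflect the trade-off that they observed: a block must be long enough for (M), and short enough for (G) and $\alpha$.

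We have not proved a horizon-free rate for linear dynamics on $\mathbb R^d$, and we do not cover unbounded $\mathcal V$ or hard constraints. The powers of $\alpha$ are not optimised. Parts (i) and (ii) of Theorem \ref{thm:main} are aimed at fixed $N$ and do not improve as $N$ grows. In the special case treated by \cite{klsv}, their total variation bound is therefore better for large $N$, while part (iii) removes the factor $\log^2N$ from their $L^2$ rate.

\appendix

\section{Pair coefficients of the three resamplings}\label{app:pair}

After a uniform cyclic shift, $\P(A^{(n)}=p\mid O^{(1:N)})=O^{(p)}/N$. Hence the law of $O^{(1:N)}$ under $r^{(p,n)}$ is its unconditional law weighted by $O^{(p)}/(Nw^{(p)})$, whatever $n$ is. For killing and multinomial resampling, this law is also equivariant under permutations of the particles. By induction over time, the law of the unlabelled genealogical tree of a CPF then does not depend on the indices assigned to the reference. This applies to the forward pass and to each bridge, as claimed in Remark \ref{rem:labels}.

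\begin{proof}[Proof of Lemma \ref{lem:s}]
By the above, the ratio in Definition \ref{def:s} equals
\[
1+\frac{\Cov(O^{(i)},O^{(p)})}{N^2w^{(i)}w^{(p)}},
\]
where the covariance is unconditional.

(i) Let $d_n=1-g^{(n)}/\max g\le d:=1-e^{-\delta}$, and let $\bar d$ be the mean of the $d_n$. Then $1-d_i=Nw^{(i)}(1-\bar d)$. Before the shift, the positions are independent, and position $n$ picks $i$ with probability $a_{ni}=\mathbf 1(n=i)(1-d_n)+d_nw^{(i)}$. For $i\ne p$,
\[
-\Cov(O^{(i)},O^{(p)})=\sum_na_{ni}a_{np}
=Nw^{(i)}w^{(p)}\Big[(1-\bar d)(d_i+d_p)+\frac1N\sum_nd_n^2\Big].
\]
The bracket is at most $2d$. Thus $s(\delta)\ge1-\frac2N+\frac2Ne^{-\delta}\ge e^{-2\delta/N}$, by convexity.

(ii) Let $a=Nw^{(i)}\in[e^{-\delta},e^\delta]$. The variance of $O^{(i)}$ equals $a(1-a)$ if $a<1$, and is at most $a-1$ otherwise. In both cases it is at most $(e^\delta-1)a^2$. The Cauchy--Schwarz inequality gives $s(\delta)\ge2-e^\delta$. The concave function $2-e^\delta-e^{-3\delta}$ is non-negative at $0$ and at $1/2$, and hence between them.

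(iii) The $N-1$ free ancestors are drawn from $w^{(1:N)}$.
\end{proof}

\section{One block of the CPF-BBS}\label{app:block}

In the remaining appendices, $c$ and $C$ are positive constants which depend only on $\kappa$ and may change from line to line. Inequalities between measures hold setwise.

\subsection{A CPF with fixed initial particles}

The forward pass through a block and the bridge are both instances of the following construction, which we call a \emph{stage}.

A \emph{line} is a vector $\zeta=\zeta_{0:m}$, $m\ge0$, consisting of a \emph{root} $\zeta_0\in[N]$ and $m$ states. Let $\M$ be a law on lines with uniform root. Let $g_k(\zeta_{0:k})>0$ for $0\le k\le m$, and define
\[
\mu(\ud\zeta)=\mathcal Z^{-1}\M(\ud\zeta)\prod_{k=0}^mg_k(\zeta_{0:k}),
\]
where $\mathcal Z<\infty$ normalises. The unconditional system starts from the $N$ roots. For $k=0,\dots,m-1$, it resamples the lines using $r$ with weights $g_k$, and extends them independently according to $\M$. Let $\mathsf F$ be its law, and let $\bar g_k$ be the average weight at step $k$.

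The conditional system has a reference $\zeta^*$ and indices $b_{0:m}$ with $b_0=\zeta_0^*$. It uses $r^{(b_k,b_{k+1})}$, and sets line $b_{k+1}$ equal to $\zeta^*_{0:k+1}$. We call it \emph{stationary} if $\zeta^*\sim\mu$ and $b_{1:m}$ is independent of $\zeta^*$ and uniform. For the final lines $\zeta^{(1:N)}$, let $\omega^{(n)}\propto g_m(\zeta^{(n)})$ sum to one, and put $\hat\mu=\sum_n\omega^{(n)}\delta_{\zeta^{(n)}}$. Finally, let
\[
\Theta=\prod_{k=0}^m\frac{\sup g_k}{\inf g_k},\qquad
s_k=s\Big(\log\frac{\sup g_k}{\inf g_k}\Big),\qquad S=\prod_{k<m}s_k.
\]

Part (i) below is the usual extended target identity \citep{adh,ksv}. Part (ii) is a minorisation of the type proved for multinomial resampling by \cite{alv} and \cite{ldm}. Part (iv) uses the standard martingale decomposition of \cite{dm}.

\begin{lemma}\label{lem:stage}
For the conditional system, with $\Theta<\infty$ in (ii)--(iv):
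\begin{enumerate}[(i)]
\item In stationarity, $b_m$ has law $\omega$ given all particles and ancestor indices. In particular, $\E\hat\mu=\mu$.
\item For every reference and all indices,
$\E\hat\mu\ge\Theta^{-1}\big(S\,\mathbf 1(\zeta_0\ne b_0)\mu+N^{-1}\delta_{\zeta^*}\big)$.
\item In stationarity,
$\E[\hat\mu\otimes\hat\mu]\ge\Theta^{-1}S\,\mathbf 1(\zeta_0\ne\zeta_0')\,\mu(\ud\zeta)\mu(\ud\zeta')$.
\item In stationarity, for bounded $\phi$,
\[
\E\big(\hat\mu(\phi)-\mu(\phi)\big)^2\le\Theta^3\Big(\frac1N+\sum_{k<m}(1-s_k)\Big)\Var_\mu(\phi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Definition \ref{def:valid} gives
\[
N^{-1}g_k^{(b_k)}r^{(b_k,b_{k+1})}(a)=\bar g_k\,r(a)\,\mathbf 1(a^{(b_{k+1})}=b_k).
\]
Multiplying over $k$, the stationary law of the system and $b_m$ is $\omega^{(b_m)}(\hat{\mathcal Z}/\mathcal Z)\mathsf F$, where $\hat{\mathcal Z}=\prod_{k\le m}\bar g_k$.

The remaining claims involve only ratios of weights, so we may scale to $\sup g_k=1$. Every partial product of the $g_k$ or of the $\bar g_k$ then lies in $[\Theta^{-1},1]$, and so does $\mathcal Z$.

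(ii) For $\phi\ge0$, let $\Sigma_k(\phi)$ be the sum of $\phi$ over the lines at step $k$ whose root is not $b_0$. Such a line has on average at least $s_kg_k/\bar g_k\ge s_kg_k$ offspring, all of which are extended according to $\M$. Therefore
\[
\E\Sigma_{k+1}(\phi)\ge s_k\,\E\Sigma_k\big(g_k\M(\phi\mid\zeta_{0:k})\big).
\]
Iterating and using $\omega^{(n)}\ge g_m(\zeta^{(n)})/N$, these lines contribute at least $S\mathcal Z\mathbf 1(\zeta_0\ne b_0)\mu$ to $\E\hat\mu$. The reference has weight at least $1/(N\Theta)$.

(iii) By (i), $\E[\hat\mu\otimes\hat\mu]=\E[\delta_{\zeta^*}\otimes\hat\mu]$. Now apply (ii).

(iv) Under $r$ at step $k$, for $i\ne p$,
\[
\E[O^{(i)}O^{(p)}]=\sum_nw^{(p)}\E_{r^{(p,n)}}[O^{(i)}]\ge s_kN^2w^{(i)}w^{(p)}.
\]
Because $\sum_iO^{(i)}$ is constant, any real numbers $a_i$ satisfy
\begin{equation}\label{eq:resvar}
\Var\Big(\sum_iO^{(i)}a_i\Big)=-\frac12\sum_{i\ne p}\Cov(O^{(i)},O^{(p)})(a_i-a_p)^2
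\le(1-s_k)N^2\sum_iw^{(i)}a_i^2.
\end{equation}
Assume $\mu(\phi)=0$. Let $\psi_k=\M(\phi\prod_{l>k}g_l\mid\zeta_{0:k})$ and $v_k=\Var_\M(g_{k+1}\psi_{k+1}\mid\zeta_{0:k})$. Write $\eta_k$ for the empirical measure of the lines at step $k$ with normalised weights proportional to $g_k$. Under $\mathsf F$, the process $U_k=\eta_k(\psi_k)\prod_{l\le k}\bar g_l$ is a martingale with $U_0=0$ and $U_m=\hat{\mathcal Z}\hat\mu(\phi)$. By \eqref{eq:resvar} and the independence of the extensions, the conditional variance of $U_{k+1}$ is at most
\[
\Big(\prod_{l\le k}\bar g_l\Big)^2\eta_k(\chi_k),\qquad \chi_k=(1-s_k)\psi_k^2+v_k/N.
\]
Drop one of the two products and use unbiasedness. The expectation is then at most $\M(\chi_k\prod_{l\le k}g_l)\le\Theta\M(\chi_k\prod_{l\le k}g_l^2)$. In terms of the $\M$-martingale $J_k=\psi_k\prod_{l\le k}g_l$, this gives
\begin{align*}
\E_{\mathsf F}U_m^2&\le\Theta\sum_{k<m}\Big[(1-s_k)\M(J_k^2)+\frac1N\M\big((J_{k+1}-J_k)^2\big)\Big]\\
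&\le\Theta\Big(\frac1N+\sum_{k<m}(1-s_k)\Big)\M(J_m^2).
\end{align*}
Finally, $\M(J_m^2)\le\mu(\phi^2)$, and in stationarity $\E\hat\mu(\phi)^2=\E_{\mathsf F}[U_m^2/(\mathcal Z\hat{\mathcal Z})]\le\Theta^2\E_{\mathsf F}U_m^2$.
\end{proof}

\subsection{The block chain}

To avoid boundary cases, we add times $T_0=0$ and $T_{L+1}=T+1$, each with a one-point state space and potential $1$. We use multinomial resampling at times $0$ and $T$. The bridge of block $L+1$ is then step 3 of the algorithm, and the bridge of block $1$ only draws an irrelevant index $I_0$. So $P$ is unchanged, and Assumption \ref{a:mix} holds for all blocks $j=1,\dots,L+1$.

Write $Y_j=x_{T_{j-1}+1:T_j}$ for the $j$th segment of a path, and $Z_j=x_{T_j}$ for its endpoint. For block $j=(\ell,u)$, define
\[
q_j(x_\ell,x_u)=\int\prod_{k=\ell+1}^uM_kG_k\;\ud x_{\ell+1:u-1},\qquad
\beta_{j-1}(x)=\int q_j(x,z)\beta_j(z)\,\ud z,
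\]
with $\beta_{L+1}=1$. Under $\pi$, the segments form a Markov chain, and $Y_j$ has law $\Pi_j(Z_{j-1},\uarg)$ given the past. The kernel $\Pi_j(x,\uarg)$ first draws the endpoint from
\[
p_j(x,\ud z)=q_j(x,z)\beta_j(z)\,\ud z/\beta_{j-1}(x),
\]
and then draws the interior from the density $\prod_kM_kG_k/q_j(x,z)$. We call the resulting law $\Pi_j^{x,z}$ of the segment, given $x$ and $z$, the \emph{exact bridge}.

Let $\lambda_j$ be the law of $Z_j$ under $\pi$. By Assumption \ref{a:mix}, $q_j(x,z)$ and $\beta_{j-1}(x)$ vary with $x$ by a factor of at most $\kappa^2$. Hence, with $\epsilon=\kappa^{-4}$,
\begin{equation}\label{eq:doeblin}
p_j(x,\uarg)\ge\epsilon\,p_j(x',\uarg),\qquad
\epsilon\lambda_j\le p_j(x,\uarg)\le\epsilon^{-1}\lambda_j.
\end{equation}

Let $\xi_j$ denote all forward particles up to time $T_j$ with their ancestor indices, but without the reference indices. Define probability measures
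\[
\omega_j^{(i)}\propto G_{T_j}^{(i)}\beta_j(X_{T_j}^{(i)}),\qquad
\mu_j(i,\ud y)=\omega_{j-1}^{(i)}\Pi_j(X_{T_{j-1}}^{(i)},\ud y),
\]
which depend on $\xi_j$ and $\xi_{j-1}$, respectively. We have
\begin{equation}\label{eq:omega}
\kappa^{-3}\le N\omega_j^{(i)}\le\kappa^3,\qquad 1-\omega_j^{(i)}\ge\kappa^{-3}/2.
\end{equation}

Given $\xi_{j-1}$, the forward pass through block $j$ is a stage with weights $G_\ell,\dots,G_{u-1},G_u\beta_j$. Its target is $\mu_j$ and its final weights are $\omega_j$. The bridge with endpoint $z$ is a stage with $m=u-\ell-1$. Its weights multiply to $M_{u\mid\ell}(z\mid X_\ell^{(i)})\prod_{k=\ell}^uG_k$, so its target is $\mu_j(\uarg\mid Z_j=z)$. By \eqref{eq:alpha}, all these stages satisfy
\begin{equation}\label{eq:stageconst}
\Theta\le\kappa^3,\qquad S\ge\alpha,\qquad \frac1N+\sum_k(1-s_k)\le2\log\frac1\alpha.
\end{equation}

From here on, $Y_j$ and $Z_j$ also denote the segments and endpoints of the output. Let $\mathsf B_j(\xi_j,b;i,\ud y)$ be the law of $(I_{j-1},Y_j)$ produced by the bridge when $I_j=b$. Let $\mathsf E_j(i,b;\uarg)$ be the point mass at the traced segment of $b$ if $i$ is its root, and the exact bridge from $X_\ell^{(i)}$ to $X_u^{(b)}$ otherwise. The root probabilities of $\mu_j(\uarg\mid Z_j=z)$ are proportional to $G_\ell^{(i)}q_j(X_\ell^{(i)},z)$, and hence at least $\kappa^{-3}/N$. Lemma \ref{lem:stage}(ii) therefore gives, for all $\xi_j$, $b$ and $i$,
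\begin{equation}\label{eq:bridge}
\mathsf B_j(\xi_j,b;i,\ud y)\ge\frac{c\alpha}{N}\,\mathsf E_j(i,b;\ud y).
\end{equation}

\subsection{A forward description of the output}

Let $\mathsf H_j(\xi_{j-1},\ud\xi_j)$ be the law of the stationary forward stage. If $\xi_j\sim\mathsf H_j$ and $b\sim\omega_j$, then by Lemma \ref{lem:stage}(i) the line of $b$ has law $\mu_j$, with independent uniform indices. Given its endpoint, the bridge is thus a stationary stage as well, and
\begin{equation}\label{eq:inv}
\int\mathsf H_j(\xi_{j-1},\ud\xi_j)\sum_b\omega_j^{(b)}\mathsf B_j(\xi_j,b;i,\ud y)=\mu_j(i,\ud y).
\end{equation}
Let $\P$ be the law of $(\xi_{L+1},I_{0:L+1},Y_{1:L+1})$ when the reference has law $\pi$. Let $\mathcal F_j=\sigma(\xi_j,I_{0:j},Y_{1:j})$.

\begin{lemma}\label{lem:forward}
Under $\P$, the law of $(\xi_j,I_j,Y_j)$ given $\mathcal F_{j-1}$ is, on the event $I_{j-1}=i$,
\begin{equation}\label{eq:forward}
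\mathsf H_j(\xi_{j-1},\ud\xi_j)\,\frac{\omega_j^{(b)}}{\omega_{j-1}^{(i)}}\,\mathsf B_j(\xi_j,b;i,\ud y).
\end{equation}
Consequently, for integrable $h$ and $D$, we have $\E[h(Y)\mid\mathcal F_j]=\E_\pi[h\mid Y_{1:j}]$, while $\E[D(\xi_{L+1})\mid\mathcal F_j]$ is a function of $(\xi_j,I_j)$.
\end{lemma}

\begin{proof}
By induction and Lemma \ref{lem:stage}(i), the reference index at time $T_{j-1}$ has law $\omega_{j-1}$ given $\xi_{j-1}$. So every forward stage is stationary, and
\[
\P=\omega_{L+1}^{(I_{L+1})}\prod_{j=1}^{L+1}\mathsf H_j\,\mathsf B_j.
\]
By telescoping, this is $\omega_0^{(I_0)}$ times the product of the kernels \eqref{eq:forward}. By \eqref{eq:inv}, each of them has mass one, and its $y$-marginal is $\Pi_j(Z_{j-1},\uarg)$. It depends on the past only through $(\xi_{j-1},I_{j-1})$.
\end{proof}

\section{The entropy lost in one iteration}\label{app:loss}

For a probability measure $\nu=h\pi$, let $h_j=\E_\pi[h\mid Y_{1:j}]$ and
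\[
\mathcal H(\nu)=\sum_{j=1}^L\E_\pi\big(\sqrt{h_j}-\sqrt{h_{j-1}}\big)^2.
\]
The aim of this appendix is the following bound.

\begin{proposition}\label{prop:loss}
If $\KL\nu\pi<\infty$, then $\KL\nu\pi-\KL{\nu P}\pi\ge c\alpha^3\mathcal H(\nu P)$.
\end{proposition}

We need two lemmas. The first says that the forward particles cannot predict two consecutive output segments accurately.

\begin{lemma}\label{lem:local}
Fix $j\in[L]$, $\xi_{j-1}$ and $i$, and let $x=X_{T_{j-1}}^{(i)}$. For square-integrable $\phi=\phi(Y_j,Y_{j+1})$ and $\psi=\psi(\xi_{j+1},I_{j+1})$,
\[
\E\big[(\phi-\psi)^2\mid\xi_{j-1},I_{j-1}=i\big]
\ge c\alpha^3\,\E_\pi\big[\Var_\pi(\phi\mid Z_{j-1},Z_{j+1})\mid Z_{j-1}=x\big].
\]
\end{lemma}

\begin{proof}
Consider the following experiment. Draw $\xi_{j+1}$ from $\mathsf H_j\mathsf H_{j+1}$, and draw $b$ and $n$ independently and uniformly from $[N]$. Then draw $y\sim\mathsf E_j(i,n;\uarg)$ and $y'\sim\mathsf E_{j+1}(n,b;\uarg)$. By \eqref{eq:omega}, \eqref{eq:bridge} and \eqref{eq:forward}, the conditional law of $(\xi_{j+1},I_{j+1},I_j,Y_j,Y_{j+1})$ is at least $c\alpha^2$ times the law of $(\xi_{j+1},b,n,y,y')$.

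Let $(\tilde n,\tilde y,\tilde y')$ be a conditionally independent copy of $(n,y,y')$ given $(\xi_{j+1},b)$. Since $\psi$ is common to the two copies, the left side of the claim is at least
\begin{equation}\label{eq:copies}
c\alpha^2\,\E\big(\phi(y,y')-\phi(\tilde y,\tilde y')\big)^2.
\end{equation}
We bound the law of these four segments from below on the event $n\ne\tilde n$.

By \eqref{eq:omega} and Lemma \ref{lem:stage}(iii), the lines of $n$ and $\tilde n$ in block $j$ have joint law at least $c\alpha\,\mu_j\otimes\mu_j$, restricted to distinct roots. Under this measure, given the roots and endpoints, the two segments are independent exact bridges. Each of $y$ and $\tilde y$ either copies its segment, if the root is $i$, or is a new exact bridge from $x$. Distinct roots have probability at least $c$ by \eqref{eq:omega}. Using \eqref{eq:doeblin}, the law of $(y,\tilde y)$ on $\{n\neq\tilde n\}$ is therefore at least
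\[
c\alpha\iint\lambda_j(\ud z)\lambda_j(\ud\tilde z)\,\Pi_j^{x,z}\otimes\Pi_j^{x,\tilde z}.
\]

Next, condition on $(\xi_j,n,\tilde n,y,\tilde y)$ with $n\ne\tilde n$, and let $z,\tilde z$ be the endpoints of $y,\tilde y$. By \eqref{eq:omega} and Lemma \ref{lem:stage}(i), the line of $b$ in block $j+1$ has law at least $c\mu_{j+1}$. Under $\mu_{j+1}$, this line is an exact bridge given its root and endpoint. At most one of $y'$ and $\tilde y'$ copies it, because $n\ne\tilde n$. So the conditional law of $(y',\tilde y')$ is at least
\[
c\int\lambda_{j+1}(\ud z')\,\Pi_{j+1}^{z,z'}\otimes\Pi_{j+1}^{\tilde z,z'}.
\]

Compare this with two copies of $(Y_j,Y_{j+1})$ under $\pi(\uarg\mid Z_{j-1}=x)$ which share $Z_{j+1}$ and are independent given it. By \eqref{eq:doeblin}, their endpoints $(z,\tilde z,z')$ have law at most $C\lambda_j\otimes\lambda_j\otimes\lambda_{j+1}$. Given the endpoints, their four segments are independent exact bridges. The law in \eqref{eq:copies} is thus at least $c\alpha$ times the law of these two copies, and the claim follows.
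\end{proof}

The second lemma concerns $\pi$ alone.

\begin{lemma}\label{lem:global}
Let $\eta_j^2=\E_\pi\Var_\pi\big(\sqrt{h_{j+1}}\mid Y_{1:j-1},Z_{j+1}\big)$. Then $\mathcal H(h\pi)\le C\sum_{j=1}^L\eta_j^2$.
\end{lemma}

\begin{proof}
For non-negative random variables, let $d(U,V)=\|\sqrt U-\sqrt V\|_{L^2}$. The function $(\sqrt a-\sqrt b)^2$ is jointly convex, so taking conditional expectations of both arguments does not increase $d$. Also, for a $\sigma$-field $\mathcal G$ and $\mathcal G$-measurable $V$,
\begin{equation}\label{eq:proj}
d(U,\E[U\mid\mathcal G])^2\le2\,\E\Var(\sqrt U\mid\mathcal G)\le2\,d(U,V)^2.
\end{equation}
The first inequality follows by expanding the square and using $\sqrt{\E[U\mid\mathcal G]}\ge\E[\sqrt U\mid\mathcal G]$.

Let $Y\sim\pi$, and let $Z_j'\sim\lambda_j$ be independent of $Y$. Suppressing the dependence on $Y_{1:j-1}$, define for $j\in[L]$
\[
k_j(z)=\E_\pi[h\mid Y_{1:j-1},Z_{j+1}=z],\qquad t_j=p_{j+1}k_j,\qquad
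\bar k_j=\lambda_{j+1}(k_j)=\lambda_j(t_j).
\]
Let $a_j=d(k_j(Z'_{j+1}),\bar k_j)$. Then $a_L=0$, because $Z_{L+1}$ is constant.

By \eqref{eq:doeblin}, $p_{j+1}=\epsilon\lambda_{j+1}+(1-\epsilon)R$ for a Markov kernel $R$ with $\lambda_jR=\lambda_{j+1}$. Convexity gives
\begin{equation}\label{eq:contr}
d(t_j(Z_j'),\bar k_j)\le\sqrt{1-\epsilon}\;a_j.
\end{equation}
By \eqref{eq:proj}, and then by conditioning on $Y_{1:j}$,
\begin{equation}\label{eq:near}
d(h_{j+1},k_j(Z_{j+1}))\le\sqrt2\,\eta_j,\qquad d(h_j,t_j(Z_j))\le\sqrt2\,\eta_j.
\end{equation}
For $j\ge2$ it follows that $d(k_{j-1}(Z_j),t_j(Z_j))\le\sqrt2(\eta_{j-1}+\eta_j)$. Both arguments are functions of $(Y_{1:j-1},Z_j)$, so by \eqref{eq:doeblin} we may replace $Z_j$ by $Z_j'$ at the cost of a factor $\kappa^2$. Integrating out $Z_j'$ yields
\[
d(\bar k_{j-1},\bar k_j)\le d(k_{j-1}(Z_j'),t_j(Z_j'))\le C(\eta_{j-1}+\eta_j).
\]
Together with \eqref{eq:contr} and the triangle inequality, this gives
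\[
a_{j-1}\le\sqrt{1-\epsilon}\;a_j+C(\eta_{j-1}+\eta_j).
\]
Taking $\ell^2$ norms, $\sum_ja_j^2\le C\sum_j\eta_j^2$. Finally, $\bar k_j$ is a function of $Y_{1:j-1}$, so \eqref{eq:doeblin} and \eqref{eq:proj}--\eqref{eq:near} imply $d(h_j,h_{j-1})\le\sqrt2\,d(h_j,\bar k_j)\le C(\eta_j+a_j)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
Let $\Q$ be defined like $\P$, but with the reference drawn from $\nu$. The backward pass depends on the reference only through $\xi_{L+1}$. Hence $\Q=D(\xi_{L+1})\P$ for some density $D$, and $\KL\Q\P\le\KL\nu\pi$ by data processing. Write $\nu P=h\pi$ and $\Q'=h(Y)\P$. Then
\[
\KL\nu\pi-\KL{\nu P}\pi\ge\KL\Q\P-\KL{\nu P}\pi=\KL{\Q}{\Q'}.
\]
By Lemma \ref{lem:forward}, the density of $\Q'$ on $\mathcal F_j$ is $h_j(Y_{1:j})$, and the density $D_j$ of $\Q$ on $\mathcal F_j$ is a function of $(\xi_j,I_j)$.

Apply the chain rule along $(\mathcal F_j)$, and group the terms in overlapping consecutive pairs. Since $\KL pq\ge\int(\sqrt p-\sqrt q)^2$,
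\[
2\,\KL{\Q}{\Q'}\ge\sum_{j=1}^L\E_\Q\,\E_\P\bigg[\bigg(\sqrt{\frac{h_{j+1}}{h_{j-1}}}-\sqrt{\frac{D_{j+1}}{D_{j-1}}}\bigg)^2\;\bigg|\;\mathcal F_{j-1}\bigg].
\]
The denominators are positive $\Q$-almost surely. Given $\mathcal F_{j-1}$, the first square root is a function of $(Y_j,Y_{j+1})$ and the second is a function of $(\xi_{j+1},I_{j+1})$. By Lemma \ref{lem:local}, the $j$th term is at least
\[
c\alpha^3\,\E_\Q\Big[h_{j-1}^{-1}\,\E_\pi\big[\Var_\pi(\sqrt{h_{j+1}}\mid Y_{1:j-1},Z_{j+1})\mid Y_{1:j-1}\big]\Big].
\]
This equals $c\alpha^3\eta_j^2$, because $Y_{1:j-1}$ has density $h_{j-1}$ under $\Q$, and $h_{j+1}=0$ almost surely where $h_{j-1}=0$. Lemma \ref{lem:global} completes the proof.
\end{proof}

\section{Entropy contraction and mixing time}\label{app:mix}

The functional $\mathcal H$ does not control large values of the conditional densities, so we treat them separately. For a finite measure $\nu$ on paths, let $\nu_j$ be its marginal on $Y_{1:j}$. For a probability measure $\nu$ and $K\ge1$, let
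\[
\mathcal E_j(\nu,K)=\sup_A\big\{\nu_j(A)-K(\nu_{j-1}\otimes\Pi_j)(A)\big\}\in[0,1].
\]
This is a `hockey-stick' divergence; see \cite{sv} for these divergences and their relation to relative entropy. We do not assume $\nu\ll\pi$.

\begin{lemma}\label{lem:smooth}
There are $\gamma=c\alpha^3<1$ and $\Gamma=CN^2/\alpha\ge4$ such that for all $\nu$, $j\in[L]$ and $K\ge1$,
\[
\mathcal E_j(\nu P,\Gamma K)\le(1-\gamma)\,\mathcal E_j(\nu,K).
\]
\end{lemma}

\begin{proof}
For $0\le j\le L$, let $P_j$ be the following kernel on the first $j$ segments: run the forward pass up to time $T_j$, draw $I_j\sim\omega_j$, and run the bridges from there. We claim that for any finite measure $\nu$,
\begin{gather}
c\alpha\,\nu_jP_j\le(\nu P)_j\le CN\,\nu_jP_j,\label{eq:f1}\\
(\nu_{j-1}\otimes\Pi_j)P_j\le CN\,(\nu_{j-1}P_{j-1})\otimes\Pi_j,\label{eq:f2}\\
\nu_jP_j\ge c\alpha^2\,(\nu_{j-1}P_{j-1})\otimes\Pi_j,\label{eq:f3}
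\end{gather}
where $j\ge1$ in the last two.

In the full algorithm, given the forward pass and $I_{j+1}$, each value of $I_j$ has probability between $c\alpha/N$ and $1$, by \eqref{eq:bridge}. The remaining bridges depend only on $(\xi_j,I_j)$. With \eqref{eq:omega}, this proves \eqref{eq:f1}.

For the other two claims, condition on $\xi_{j-1}$ and on the reference index $b^*$ at time $T_{j-1}$. It suffices to compare the conditional law of $(I_{j-1},Y_j)$ under $P_j$ with $\mu_j$. Indeed, drawing this pair from $\mu_j$ and completing the backward pass yields $(\nu_{j-1}P_{j-1})\otimes\Pi_j$.

In \eqref{eq:f2}, the reference line in block $j$ has law $\delta_{b^*}\otimes\Pi_j(X^{(b^*)}_{T_{j-1}},\uarg)\le CN\mu_j$. By \eqref{eq:inv}, the law of $(I_{j-1},Y_j)$ is then at most $CN\mu_j$.

In \eqref{eq:f3}, Lemma \ref{lem:stage}(ii) shows that, whatever the reference is, the line of $I_j$ has law at least $c\alpha\mu_j$ restricted to roots other than $b^*$. Under this measure, the line is an exact bridge given its root and endpoint. So a draw from $\mathsf E_j(i,I_j;\uarg)$ is an exact bridge from $X^{(i)}_{T_{j-1}}$, whether or not it copies that line. By \eqref{eq:doeblin}, \eqref{eq:omega} and \eqref{eq:bridge}, the law of $(I_{j-1},Y_j)$ is at least $c\alpha^2\mu_j$.

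Now let $\nu$ be a probability measure. Write $\nu=\nu'+\nu''$, where $\nu'_j=\nu_j\wedge K(\nu_{j-1}\otimes\Pi_j)$ and $\nu''\ge0$ has mass $\mathcal E_j(\nu,K)$. Let
\[
\chi=(\nu_{j-1}P_{j-1})\otimes\Pi_j,\qquad \chi''=(\nu''_{j-1}P_{j-1})\otimes\Pi_j\le\chi.
\]
By \eqref{eq:f1} and \eqref{eq:f2}, $(\nu'P)_j\le CN^2K\chi$. By \eqref{eq:f1} and \eqref{eq:f3}, $(\nu''P)_j=\gamma\chi''+\varrho$, where $\gamma=c\alpha^3$ and $\varrho\ge0$ has mass $(1-\gamma)\mathcal E_j(\nu,K)$. Therefore
\[
(\nu P)_j\le(CN^2K+1)\chi+\varrho\le\Gamma K\,(\nu P)_{j-1}\otimes\Pi_j+\varrho,
\]
where the last step uses \eqref{eq:f1} at level $j-1$.
\end{proof}

We decrease $\gamma=c\alpha^3$, if necessary, so that it also serves as the constant in Proposition \ref{prop:loss}.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\Phi(t)=t\log t-t+1$ and $\Lambda=9+4\log\Gamma$. For all $t\ge0$,
\begin{equation}\label{eq:pointwise}
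\int_4^\infty(t-K)_+\frac{\ud K}K\le\Phi(t)\le\Lambda(\sqrt t-1)^2+\int_4^\infty(t-\Gamma K)_+\frac{\ud K}K.
\end{equation}
For $t\le4$, this follows from $0\le\Phi(t)\le(t-1)^2\le9(\sqrt t-1)^2$. For $t>4$, use $\Phi(t)=\int_1^\infty(t-K)_+\ud K/K$. The part of this integral over $[1,4\Gamma]$ is at most $t\log(4\Gamma)$, and $t\le4(\sqrt t-1)^2$.

For any $\nu=h\pi$, integrating a function of $t=h_j/h_{j-1}$ against $\nu_{j-1}\otimes\Pi_j$ and summing over $j$ turns $\Phi(t)$ into $\KL\nu\pi$, $(\sqrt t-1)^2$ into $\mathcal H(\nu)$, and $(t-K)_+$ into $\sum_j\mathcal E_j(\nu,K)$.

We may assume that $H=\KL\nu\pi$ is finite. Let $H'=\KL{\nu P}\pi$. Apply the upper bound in \eqref{eq:pointwise} to $\nu P$, then Lemma \ref{lem:smooth}, and then the lower bound in \eqref{eq:pointwise} to $\nu$. With Proposition \ref{prop:loss}, we get
\[
H'\le\Lambda\mathcal H(\nu P)+(1-\gamma)H\le\frac\Lambda\gamma(H-H')+(1-\gamma)H.
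\]
Hence $H'\le\big(1-\gamma^2/(\Lambda+\gamma)\big)H$. Since $N/\alpha\ge2$, we have $\Lambda+\gamma\le C\log(N/\alpha)$, and we may choose $\gamma_*\le\gamma^2/(\Lambda+\gamma)$ of the stated form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $n=\lceil\gamma^{-1}\log(2L/\varepsilon)\rceil$ and $\nu=P^n(x,\uarg)$. By Lemma \ref{lem:smooth}, $\mathcal E_j(\nu,\Gamma^n)\le(1-\gamma)^n\le\varepsilon/(2L)$ for every $j$. So there are functions $\vartheta_j(Y_{1:j})\in[0,1]$ with
\[
\vartheta_j\nu_j\le\Gamma^n\,\nu_{j-1}\otimes\Pi_j,\qquad \nu(1-\vartheta_j)\le\varepsilon/(2L).
\]
By induction over $j$, the measure $(\prod_j\vartheta_j)\nu$ is at most $\Gamma^{nL}\pi$. Its mass is at least $1-\varepsilon/2$. Its normalisation $\tilde\nu$ therefore satisfies $\|\tilde\nu-\nu\|_{\mathrm{TV}}\le\varepsilon/2$ and $\KL{\tilde\nu}\pi\le2nL\log\Gamma$. Part (i) and Pinsker's inequality give
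\[
\|P^{n+m}(x,\uarg)-\pi\|_{\mathrm{TV}}\le\frac\varepsilon2+\sqrt{nL\log\Gamma\;e^{-\gamma_*m}}.
\]
This is at most $\varepsilon$ when $m\ge\gamma_*^{-1}\log(4nL\log\Gamma/\varepsilon^2)$. The claim follows because $n\le n\log\Gamma\le C\gamma_*^{-1}\log(2L/\varepsilon)$.
\end{proof}

\section{Contraction in $L^2$}\label{app:l2}

By density, it suffices to consider bounded $f$ with $\pi(f)=0$ and $\pi(f^2)=1$. All norms are $L^2$ norms.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
The first bound follows by the usual linearisation of an entropy inequality \citep[cf.][]{raginsky}. Apply Proposition \ref{prop:loss} to $\nu=(1+tf)\pi$, for which $\nu P=(1+tP^*f)\pi$. As $t\to0$, the two entropies are $t^2/2$ and $t^2\|P^*f\|^2/2$, and $\mathcal H(\nu P)$ is $t^2\|P^*f\|^2/4$, all up to $O(t^3)$. Hence $(1+\gamma/2)\|P^*f\|^2\le1$. The adjoint $P^*$ has the same norm as $P$ on centred functions, so $\rho^2\le1-c\alpha^3$.

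For the second bound, we work under $\P$. Let $f_j=\E_\pi[f\mid Y_{1:j}]$, and define
\begin{align*}
\hat f_j&=\E[f(Y)\mid\xi_j],& F_j&=\E[f(Y)\mid\xi_j,I_j]-\hat f_j,\\
e_j&=\E[f_j-f_{j-1}\mid\xi_{j-1},I_{j-1},Y_j],& \phi_j&=\E[f(Y)\mid\xi_{j-1},I_{j-1},Y_j]-\hat f_{j-1}.
\end{align*}
Then $\hat f_0=F_0=0$ and $\sum_j\|e_j\|^2\le1$. Since $Pf$ is the conditional expectation of $\hat f_{L+1}$ given the reference,
\begin{equation}\label{eq:Pf}
\|Pf\|^2\le\|\hat f_{L+1}\|^2=\sum_{j=1}^{L+1}\|\hat f_j-\hat f_{j-1}\|^2.
\end{equation}
By Lemma \ref{lem:forward}, $Y_{1:j-1}$ and $(\xi_j,I_j,Y_j)$ are independent given $(\xi_{j-1},I_{j-1})$. It follows that $\phi_j=F_{j-1}+e_j$. Regarding $\phi_j$ as a function of a line for fixed $\xi_{j-1}$, we also get $\mu_j(\phi_j)=0$ and
\begin{equation}\label{eq:R}
R_j:=(\mathsf B_j\phi_j)(\xi_j,I_j)=F_j+\hat f_j-\hat f_{j-1}.
\end{equation}
In particular, $\hat f_j-\hat f_{j-1}=\E[R_j\mid\xi_j]$ and $\|F_j\|\le\|R_j\|$.

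Let $\bar\phi_j=\mu_j(\phi_j\mid Z_j)$ and $\sigma^2=2\kappa^9\log(1/\alpha)$. Apply Lemma \ref{lem:stage}(iv) and \eqref{eq:stageconst} to the bridge, together with Jensen's inequality, and then to the forward stage:
\[
\|R_j-\bar\phi_j\|\le\sigma\|\phi_j\|,\qquad \big\|\E[\bar\phi_j\mid\xi_j]\big\|\le\sigma\|\phi_j\|.
\]
Thus $\|\hat f_j-\hat f_{j-1}\|\le2\sigma\|\phi_j\|$.

By \eqref{eq:doeblin}, the joint law of the root and the endpoint under $\mu_j$ is at least $\epsilon$ times the product of its marginals. As $F_{j-1}$ is a centred function of the root, $\|\mu_j(F_{j-1}\mid Z_j)\|\le(1-\epsilon)\|F_{j-1}\|$. Consequently,
\[
\|F_j\|\le\|\bar\phi_j\|+\sigma\|\phi_j\|\le(1-\epsilon+\sigma)\|F_{j-1}\|+(1+\sigma)\|e_j\|.
\]
If $\sigma\le\epsilon/2$, this implies $\sum_j\|F_j\|^2\le C$ and $\sum_j\|\phi_j\|^2\le C$, so \eqref{eq:Pf} gives $\rho^2\le C\sigma^2$. If $\sigma>\epsilon/2$, the same bound follows from $\rho\le1$. Finally, $\min\{1,\log(1/\alpha)\}\le2(1-\alpha)$.
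\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nomix}]
Lemma \ref{lem:forward}, \eqref{eq:Pf} and \eqref{eq:R} do not use (M). By (G), each $\beta_j$ varies by a factor of at most $\kappa^L$. So every forward stage has $\Theta\le\kappa^{L+1}$, and $1-\omega_j^{(i)}\ge\kappa^{-L-1}/2$. Lemma \ref{lem:s} gives $S\ge1/(2\kappa)$ for these stages.

Fix $\xi_{j-1}$. With killing resampling, the law of the bridge output does not depend on the intermediate indices of its reference (Appendix \ref{app:pair}). Hence $R_j=\psi(\zeta^{(I_j)})$ for a function $\psi$ of the traced line. By \eqref{eq:inv}, $\mu_j(\psi)=0$ and $\mu_j(\psi^2)\le\mu_j(\phi_j^2)$. Because $\psi$ is centred,
\[
\iint_{\zeta_0\ne\zeta_0'}\psi(\zeta)\psi(\zeta')\,\ud\mu_j\,\ud\mu_j=-\sum_i\mu_j\big(\psi\,\mathbf 1(\zeta_0=i)\big)^2\le0.
\]
Lemma \ref{lem:stage}(i) and (iii) now give, with $a=\kappa^{-2L-3}/4$,
\begin{align*}
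\mu_j(\psi^2)-\E\hat\mu(\psi)^2&=\frac12\E\iint\big(\psi(\zeta)-\psi(\zeta')\big)^2\ud\hat\mu\,\ud\hat\mu\\
&\ge\frac S\Theta\min_i\big(1-\omega_{j-1}^{(i)}\big)\,\mu_j(\psi^2)\ge a\,\mu_j(\psi^2).
\end{align*}
Since $\hat f_j-\hat f_{j-1}=\hat\mu(\psi)$, we obtain
\[
\|\hat f_j-\hat f_{j-1}\|^2\le(1-a)\|\phi_j\|^2\le(1-a)\big(1-\|\hat f_{j-1}\|^2\big).
\]
Therefore $1-\|\hat f_j\|^2\ge a(1-\|\hat f_{j-1}\|^2)$, and \eqref{eq:Pf} yields $\rho^2\le1-a^{L+1}$.
\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
(i) By \eqref{eq:bridge}, in each iteration and for each $j\in[L]$, the index $I_j$ equals the reference index at time $T_j$ with probability at least $p=c\alpha/N$, given everything generated before the bridge that draws it. Over $n$ iterations, these $nL$ indicators dominate independent Bernoulli variables with mean $p$. So, with probability at least $1-(1-p^n)^L$, some boundary state $x_{T_j}$ still has its initial value. This event is $\pi$-null. If $Lp^n\ge1$, the total variation distance is therefore at least $1-e^{-1}>1/4$.

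(ii) In a stage with multinomial resampling, a non-reference line has on average at most $(1-1/N)\sup g_k/\inf g_k$ offspring at step $k$. The expected number of final lines whose root differs from that of the reference is thus at most $\Theta N(1-1/N)^m$. If neither the forward stage nor the bridge of block $(\ell,u)$ ends with such a line, then $\tilde X_\ell=x_\ell^*$. Hence $\tilde X_\ell\ne x_\ell^*$ with probability at most $CN(1-1/N)^{u-\ell}$.

As there are no atoms, there is a function $f$ of $x_\ell$ with values $\pm1$ and $\pi(f)=0$. For this function, $\rho\ge\pi(fPf)\ge1-2CN(1-1/N)^{u-\ell}$.
\end{proof}

\end{document}
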